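# The Smallest H-Spectral Radius over All Signings of a Symmetric Tensor, up to a Dimension-Free Factor

Claude

*Autonomous unpublished manuscript*

**Abstract** How much do the absolute values of the entries of a symmetric tensor reveal about its extreme eigenvalues? Among the symmetric tensors of even order $m$ whose entries have prescribed absolute values, the nonnegative one has the largest H-spectral radius, and this value is known to be given by a sum of squares program. In this paper, we determine the smallest H-spectral radius in the same family, up to a factor depending only on $m$. It is given by a mixed norm of Littlewood type, for all absolute values and in every dimension. Hence no lower estimate that uses only the absolute values can exceed this mixed norm by more than such a factor. The result also holds in odd order, with the spectral radius defined variationally. As an application, every $m$-uniform hypergraph of maximum degree $\Delta$ has a signing of spectral radius $O_m(\Delta^{1-1/m})$, and this order is best possible. The proof gives the existence of the signings and does not provide an efficient algorithm.

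**Keywords** Symmetric tensors · H-eigenvalues · Entrywise estimates · Signings · Lovász local lemma

## 1 Introduction

This article studies the limits of estimating the eigenvalues of a tensor from the sizes of its entries. Eigenvalues of symmetric tensors were introduced by Qi [1] and Lim [2]. When the order $m$ is even, the largest and the smallest H-eigenvalues of $\mathcal A$ are the extreme values of the form $\mathcal Ax^m$ on the unit sphere of $\ell_m$. The larger of their absolute values is the H-spectral radius $\rho(\mathcal A)$.

Hu, Li, Qi and Song [3] showed that the maximum eigenvalue $\lambda_1$ of an essentially nonnegative symmetric tensor of even order is the value of a sum of squares program. For general symmetric tensors, they obtained upper estimates in terms of the coefficients, and they took the largest diagonal entry as a lower estimate. They asked how these estimates can be improved.

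Consider estimates for $\rho(\mathcal A)$ that depend only on the tensor $|\mathcal A|$ of absolute values. The best upper estimate is $\lambda_1(|\mathcal A|)$, which their program computes. The best lower estimate is the minimum of $\rho(\mathcal B)$ over all *signings* of $\mathcal A$, that is, over all symmetric $\mathcal B$ with $|\mathcal B|=|\mathcal A|$. To determine it, one must find signs that produce as much cancellation as possible at all points of the sphere simultaneously.

Two special cases have a long history. When all entries have absolute value one, the minimum has order $n^{(m-1)/2}$, where $n$ is the dimension. The lower bound comes from the method of Littlewood [4] and Bohnenblust and Hille [5], and the upper bound is the Kahane–Salem–Zygmund inequality [6, 7], which uses random signs. Norms of random tensors with unequal variances have recently been studied in [8–10], and those of matrices in [11]. However, random signs do not attain the minimum in general. In a direct sum of many copies of one tensor, some copy is likely to receive only plus signs.

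The second case is $m=2$. Bilu and Linial [12] used the local lemma to sign any graph of maximum degree $\Delta$ with spectral radius $O(\sqrt{\Delta\log^3\Delta})$. The order $\sqrt\Delta$ was reached through interlacing polynomials [13, 14], and recent work concerns the constant [15, 16]. The interlacing method relies on determinants with real roots and does not apply to tensors of higher order.

In this paper, we treat every order and arbitrary absolute values. We prove that the minimum of $\rho$ over all signings of $\mathcal A$ lies between $c_m\Lambda(\mathcal A)$ and $C_m\Lambda(\mathcal A)$, where $c_m,C_m>0$ depend only on $m$ and

$$
\Lambda(\mathcal A):=\max_{\|x\|_m=1}\ \sum_{i=1}^n|x_i|\Big(\sum_{i_2,\dots,i_m=1}^n\mathcal A_{ii_2\cdots i_m}^2x_{i_2}^2\cdots x_{i_m}^2\Big)^{1/2}. \tag{1}
$$

The lower bound follows from the classical argument of [4, 5]. Our contribution is the upper bound, which has no logarithmic loss in the dimension, the degrees or the range of the entries. To our knowledge, it is new for every $m\ge3$, even for tensors with entries in $\{0,1\}$. We claim no novelty for the statement when $m=2$.

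The proof draws on several known ideas. Splitting a vector into dyadic levels goes back to Kahn and Szemerédi [17], and the use of the local lemma follows [12]. Describing a set through a small subset that predicts the rest is the idea behind the container method [18, 19]. The decomposition into pieces of decreasing strength is suggested by Benczúr and Karger [20], and one step passes to a spread link as in [21]. The main new ingredient is Proposition 3.1. It partitions a weighted set into clusters that have short descriptions and little interaction with each other.

The paper is arranged as follows. Section 2 gives the notation and the probabilistic tools. In Sect. 3, we prove the signing theorem for multilinear forms. In Sect. 4, we derive the estimates for general symmetric tensors and give examples. Section 5 contains concluding remarks and open questions.

## 2 Preliminaries

Throughout, $m\ge2$ is an integer. The letter $C$ denotes a positive constant that depends only on $m$ and may change from line to line.

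Let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. We write

$$
\mathcal A(y^1,\dots,y^m)=\sum_{i_1,\dots,i_m}\mathcal A_{i_1\cdots i_m}y^1_{i_1}\cdots y^m_{i_m},\qquad \mathcal Ax^m=\mathcal A(x,\dots,x).
$$

The vector $\mathcal Ax^{m-1}$ has components $\sum\mathcal A_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. A real number $\lambda$ is an *H-eigenvalue* of $\mathcal A$ if some real $x\ne0$ satisfies $(\mathcal Ax^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. Absolute values, inequalities and the product $\circ$ of vectors or tensors are taken entrywise.

**Definition 2.1** The *spectral radius* of $\mathcal A$ is

$$
\rho(\mathcal A):=\max_{\|x\|_m=1}|\mathcal Ax^m|.
$$

A *signing* of $\mathcal A$ is a real symmetric tensor $\mathcal B$ with $|\mathcal B|=|\mathcal A|$.

For even $m$, the largest H-eigenvalue is $\lambda_1(\mathcal A)=\max_{\|x\|_m=1}\mathcal Ax^m$; see [3, Lemma 2.1]. In that case $\rho(\mathcal A)=\max\{\lambda_1(\mathcal A),\lambda_1(-\mathcal A)\}$ is the largest absolute value of an H-eigenvalue. For odd $m$, we use only the variational definition. The polarization formula gives

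$$
|\mathcal A(y^1,\dots,y^m)|\le\frac{m^m}{m!}\,\rho(\mathcal A)\quad\text{whenever all }\|y^k\|_m\le1. \tag{2}
$$

We need the following standard facts.

**Lemma 2.1**

(a) (Khintchine's inequality [22]) *If the $\xi_i$ are independent uniform signs, then $\mathbb E|\sum_i\xi_iz_i|\ge\|z\|_2/\sqrt2$.*

(b) (Hoeffding's inequality [23]) *If the $g_i$ are independent and centered, and each takes values in an interval of length $2$, then $\mathbb P(|\sum_ig_iz_i|>t\|z\|_2)\le2\exp(-t^2/2)$ for $t>0$.*

(c) (Paley–Zygmund inequality [6]) *If $Y\ge0$ and $0<\mathbb EY^2<\infty$, then $\mathbb P(Y\ge\mathbb EY/2)\ge(\mathbb EY)^2/(4\,\mathbb EY^2)$.*

**Lemma 2.2** (Lovász local lemma [24, Lemma 5.1.1]) *Consider finitely many events $B_\gamma$, each determined by a subset of a family of independent random variables. Write $\gamma'\sim\gamma$ if $\gamma'\neq\gamma$ and the two subsets intersect. Suppose that there are numbers $y_\gamma\in[0,1)$ with*

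$$
\mathbb P(B_\gamma)\le y_\gamma\prod_{\gamma'\sim\gamma}(1-y_{\gamma'})\quad\text{for all }\gamma.
$$

*Then, with positive probability, none of the events occurs.*

## 3 Signings of Multilinear Forms

In this section, $V$ is a finite set and $E$ is a family of $m$-element subsets of $V$, called edges. Each edge $e$ has a weight $a_e>0$. For $u\in\mathbb R^V$ and $I\subseteq V$, we put $u_I=\prod_{i\in I}u_i$, with $u_\emptyset=1$. We write $u|_I$ for the vector that equals $u$ on $I$ and zero elsewhere. Our standing assumption is

$$
R(u):=\sum_{i\in V}\Big(\sum_{e\ni i}a_e^2u_e^2\Big)^{1/2}\le2^{-m-1}\|u\|_m^m\quad\text{for all }u\in\mathbb R^V_+. \tag{3}
$$

Taking the indicator vector of an edge shows that $a_e<1$.

We look for signs $\varepsilon_e$ for which $\sum_e\varepsilon_ea_ex_e$ is bounded by $C\|x\|_m^m$. The first step is to replace $x$ by a majorant with better local properties. For $J\subseteq V$ with $1\le|J|\le m-1$, define

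$$
b(J;u):=\sum_{e\supseteq J}a_e^2u_{e\setminus J}^2.
$$

**Definition 3.1** A vector $u$ is *dyadic* if each of its coordinates is an integer power of $2$. It is *regular* if it is dyadic and

$$
b(J;u)\le u_j^{2(m-|J|)}\quad\text{whenever }j\in J\text{ and }|J|\le m-1. \tag{4}
$$

Multiplication by a power of $2$ preserves regularity. The case $J=\{j\}$ of (4) gives

$$
\sum_{e\ni j}a_e^2u_e^2\le u_j^{2m}. \tag{5}
$$

**Lemma 3.1** *If $x\in\mathbb R^V$ has no zero coordinate, then there is a regular vector $u\ge|x|$ with $\|u\|_m^m\le2^{m+1}\|x\|_m^m$.*

*Proof* By (3), the function $\|u\|_m^m-2^mR(u)$ lies between $\frac12\|u\|_m^m$ and $\|u\|_m^m$. Its sublevel sets in the set of dyadic vectors $u\ge|x|$ are therefore finite, and it has a minimizer $u$ in this set. Comparison with $|x|$ rounded up to powers of $2$ gives $\frac12\|u\|_m^m\le2^m\|x\|_m^m$.

Let $j\in J$, $s=|J|\le m-1$ and $\tau=2u_j$. Obtain $u'$ from $u$ by replacing $u_i$ with $\max\{u_i,\tau\}$ for each $i\in J$. This increases $\|u\|_m^m$ by at most $s\tau^m$. No summand of $R$ decreases, and the summand of $j$ increases by at least

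$$
\tfrac12\tau\,b(\{j\};u')^{1/2}\ge\tfrac12\tau^s\,b(J;u)^{1/2}.
$$

Minimality gives $2^{m-1}\tau^sb(J;u)^{1/2}\le s\tau^m$. Hence $b(J;u)^{1/2}\le s2^{1-s}u_j^{m-s}\le u_j^{m-s}$. □

Next, we introduce the objects that will index the events in the local lemma. For $p\in\mathbb R_+^V$, the *field* of $p$ at a vertex $j$ is

$$
\varphi_p(j):=\max\{b(J;p):\ j\in J\subseteq V,\ |J|\le m-1\}.
$$

It is nondecreasing in $p$. The choice $J=e\setminus\{i\}$ shows that

$$
\varphi_p(j)\ge a_e^2\quad\text{if }i,j\in e,\ i\ne j\text{ and }p_i\ge1. \tag{6}
$$

**Definition 3.2** A *cluster* $\Gamma=(P,r,p,\beta)$ consists of a *support* $P\subseteq V$, a *root* $r\in P$, a vector $p$ with values in $\{1,2,4,\dots\}$ on $P$ and zero elsewhere, and positive integers $\beta_j$ for $j\in P$. We require that $P$ have an enumeration $j_1=r,j_2,\dots,j_{|P|}$ with

$$
\varphi_{p|_{\{j_1,\dots,j_{s-1}\}}}(j_s)\ge2^{-\beta_{j_s}}\quad\text{for all }s\ge2. \tag{7}
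$$

The *length* of $\Gamma$ is

$$
\ell(\Gamma):=\sum_{j\in P}(p_j+\beta_j)+\sum_{j\in V\setminus P}\min\{1,\varphi_p(j)\}^m.
$$

Note that $\ell(\Gamma)\ge2|P|$. The length measures the information needed to describe $\Gamma$ starting from its root. A vertex is cheap to specify when the earlier vertices create a strong field at it.

**Lemma 3.2** *There is a linear order on $V$ with the following property. Call a cluster* proper *if its root is the first vertex of its support. Then, for every $i\in V$,*

$$
\sum_{\Gamma\text{ proper},\ i\in P}\exp\big(-(m+1)\ell(\Gamma)\big)\le1. \tag{8}
$$

*Proof* Label the vertices independently at random. For integers $g\ge0$ and $k\ge1$, a vertex receives the label $(2^g,k)$ with probability $2^{-g-1-mk}$. These probabilities sum to at most $1/3$, and otherwise the vertex has no label.

For a cluster $\Gamma$, let $\Omega_\Gamma$ be the event that each $j\in P$ has the label $(p_j,\beta_j)$, and that no $j\notin P$ has a label $(2^g,k)$ with $2^{-k}\le\varphi_p(j)$.

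A vertex $j\in P$ meets its condition with probability at least $\exp(-p_j-m\beta_j)$. A vertex $j\notin P$ violates its condition with probability

$$
y\le\min\Big\{\tfrac13,\ \tfrac43\min\{1,\varphi_p(j)\}^m\Big\}.
$$

Since $1-y\ge\exp(-3y/2)$ on $[0,1/3]$ and $m\ge2$, we obtain $\mathbb P(\Omega_\Gamma)\ge\exp(-m\ell(\Gamma))$.

Distinct clusters with the same root give disjoint events. Indeed, suppose that $\Omega_\Gamma$ and $\Omega_{\Gamma'}$ both occur, and enumerate $P$ as in (7). If $j_1,\dots,j_{s-1}\in P'$, then $p$ and $p'$ agree at these vertices. So $\varphi_{p'}(j_s)\ge2^{-\beta_{j_s}}$, which forces $j_s\in P'$. Thus $P\subseteq P'$. By symmetry $P=P'$, and then the labels give $\Gamma=\Gamma'$.

It follows that $\sum\exp(-m\ell(\Gamma))\le1$, where the sum is over all clusters with a given root. Let $Q(r,i)$ be the sum of $\exp(-(m+1)\ell(\Gamma))$ over the clusters with root $r$ whose support contains $i$. As $|P|\le\exp(\ell(\Gamma))$, we have $\sum_iQ(r,i)\le1$ for every $r$.

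By averaging, every nonempty $U\subseteq V$ contains a vertex $i$ with $\sum_{r\in U}Q(r,i)\le1$. Start with $U=V$, place such a vertex last, delete it from $U$, and repeat. The resulting order satisfies (8). □

We fix this order from now on. For a regular vector $v$, put

$$
S(v):=\{j\in V:v_j\ge1\},\qquad W(v):=\sum_{j\in S(v)}v_j+\sum_{j\notin S(v)}v_j^{2m}.
$$

Given a partition of $S(v)$, an edge is *crossing* if it is contained in $S(v)$ but not in a single part.

**Proposition 3.1** (Decomposition into Clusters) *Let $v$ be regular, and let $L\ge3$ be an integer. There are proper clusters $\Gamma_t=(P_t,r_t,v|_{P_t},\beta^t)$ whose supports partition $S(v)$ and which satisfy*

$$
\sum_{e\text{ crossing}}a_e^2v_e^2\le C\,2^{-L/(5m)}\,W(v), \tag{9}
$$

$$
\sum_t\ell(\Gamma_t)\le CL\,W(v). \tag{10}
$$

*Proof* Write $S=S(v)$ and $W=W(v)$. For $P\subseteq S$, write $\varphi_P$ for the field of $v|_P$.

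*Step 1: construction.* For $j\in S$, define

$$
\kappa_P(j):=\begin{cases}0,&j\in P,\\ \min\{k\in\{1,2,\dots\}:\varphi_P(j)\ge2^{-k}\},&j\notin P,\end{cases}
$$

with $\min\emptyset=\infty$. This quantity is nonincreasing in $P$. For $r\in P$, let $\operatorname{cost}_r(P)$ be the minimum of

$$
1+\sum_{s\ge2}\kappa_{\{j_1,\dots,j_{s-1}\}}(j_s)
$$

over all enumerations of $P$ with $j_1=r$. If the cost is finite, there is a cluster $(P,r,v|_P,\beta)$ with $\sum_j\beta_j=\operatorname{cost}_r(P)$. For $T\subseteq S\setminus P$, appending $T$ to an enumeration gives

$$
\operatorname{cost}_r(P\cup T)\le\operatorname{cost}_r(P)+\sum_{i\in T}\kappa_P(i). \tag{11}
$$

We choose the parts one at a time. A part is rewarded for the vertices it takes, and also for the vertices at which it lowers the best value of $\kappa$ reached so far. Set $\psi(0)=L+2$, $\psi(k)=1/k$ for $k\ge1$, and $\psi(\infty)=0$. For $h:S\to\{0,1,\dots,\infty\}$, put

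$$
\Phi(h):=\sum_{j\in S}v_j\,\psi(h(j)).
$$

Start with $h_0\equiv\infty$, and write $U_t=\{j\in S:h_t(j)>0\}$. As long as $U_{t-1}\ne\emptyset$, let $r_t$ be its first vertex. Among the sets $P$ with $r_t\in P\subseteq U_{t-1}$, choose $P_t$ to maximize

$$
\Phi(\min\{h_{t-1},\kappa_P\})-\operatorname{cost}_{r_t}(P),
$$

and put $h_t=\min\{h_{t-1},\kappa_{P_t}\}$. Then $U_t=U_{t-1}\setminus P_t$, so the sets $P_t$ partition $S$.

Comparison with $P=\{r_t\}$ gives $\operatorname{cost}_{r_t}(P_t)\le\Phi(h_t)-\Phi(h_{t-1})$. We thus obtain proper clusters $\Gamma_t$ with

$$
\sum_t\sum_{j\in P_t}(v_j+\beta^t_j)\le(L+3)W. \tag{12}
$$

Comparison with $P=P_t\cup T$, together with (11), gives

$$
\Phi(\min\{h_t,\kappa_{P_t\cup T}\})-\Phi(h_t)\le\sum_{i\in T}\kappa_{P_t}(i)\quad\text{for all }T\subseteq U_t. \tag{13}
$$

Every vertex makes a nonnegative contribution to the left side of (13).

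*Step 2: classification of the crossing edges.* For $t,k\ge1$, let

$$
N_{t,k}:=\{i\in U_t:\ h_t(i)\le k<h_{t-1}(i)\}.
$$

For fixed $k$ these sets are disjoint, so

$$
\sum_t|N_{t,k}|\le|S|\le W. \tag{14}
$$

Let $i\in N_{t,k}$, so that $\kappa_{P_t}(i)\le k$. Taking $T=\{i\}$ in (13) and keeping only the contribution of $i$, we get $(L+1)v_i\le k$. In particular,

$$
N_{t,k}\ne\emptyset\quad\Longrightarrow\quad k\ge L+1\ge4. \tag{15}
$$

Let $Z_{t,k}(i)$ consist of $i$ and all $j\in S$ with $h_t(j)>k$ that lie together with $i$ in an edge $e$ with $a_e^2\ge2^{-k}$. By (6), each such $j$ has $\kappa_{P_t\cup\{i\}}(j)\le k$. It therefore contributes at least $v_j/(k(k+1))$ to (13) for $T=\{i\}$. Hence

$$
\sum_{j\in Z_{t,k}(i)}v_j\le k+k^2(k+1)\le2k^3. \tag{16}
$$

Let $\mathcal J_{t,k}$ be the family of all sets $J$ such that $1\le|J|\le m-1$, $h_t\ge k$ on $J$, and $J\subseteq Z_{t,k}(i)$ for some $i\in N_{t,k}$. Define

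$$
E_{t,k}:=\{e\in E:\ a_e^2<2^{1-k},\text{ and }J\subseteq e\subseteq J\cup P_t\cup N_{t,k}\text{ for some }J\in\mathcal J_{t,k}\}.
$$

We claim that every crossing edge $e$ lies in some $E_{t,k}$. Define the integer $k_e\ge1$ by $2^{-k_e}\le a_e^2<2^{1-k_e}$. Let $t$ be the first index such that $h_t\le k_e$ at some vertex of $e$. Then $h_{t-1}>k_e$ on all of $e$. There are two cases.

- Suppose that $h_t\le k_e$ on all of $e$. Let $k$ be the maximum of $h_t$ on $e$, attained at $j$. We have $k\ge1$, because $e\not\subseteq P_t$. Then $e\subseteq P_t\cup N_{t,k}$ and $j\in N_{t,k}$. So $e\in E_{t,k}$, with $J=\{j\}$.
- Otherwise, put $k=k_e$ and $J=\{j\in e:h_t(j)>k\}$. Both $J$ and $e\setminus J$ are nonempty. By (6), $e$ does not meet $P_t$. Thus $e\setminus J\subseteq N_{t,k}$, and $J\subseteq Z_{t,k}(i)$ for any $i\in e\setminus J$. Again $e\in E_{t,k}$.

*Step 3: the weight of one class.* Fix $t$ and $k$ with $N_{t,k}\neq\emptyset$, and abbreviate

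$$
P=P_t,\quad N=N_{t,k},\quad\mathcal J=\mathcal J_{t,k},\quad M=2k^3,\quad q=2^{-k/(4m)}.
$$

By (16), we have $|\mathcal J|\le M^m|N|$, and $v_j\le M$ for every vertex of $N$ or of a member of $\mathcal J$.

Put $w_e=a_e^2v_{e\cap P}^2$. For $I\subseteq S\setminus P$, let $\omega(I)$ be the sum of $w_e$ over the edges with

$$
a_e^2<2^{1-k}\quad\text{and}\quad I\subseteq e\subseteq I\cup P\cup N.
$$

Let $X$ be the union of the sets $J\in\mathcal J$ with $\omega(J)\ge q$. An edge of $E_{t,k}$ either meets $X$ or is counted in $\omega(J)$ for some $J\in\mathcal J$ with $\omega(J)<q$. Using (5) for the edges that meet $X$, we obtain

$$
\sum_{e\in E_{t,k}}a_e^2v_e^2\le M^{2m}|X|+M^{3m}q|N|. \tag{17}
$$

To bound $|X|$, let $T$ be a random subset of $N$ that contains each vertex independently with probability $q$. We show that

$$
\mathbb P\big(\kappa_{P\cup T}(j)\le k-1\big)\ge2^{-m-2}\quad\text{for every }j\in X. \tag{18}
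$$

Take $J\in\mathcal J$ with $j\in J$ and $\omega(J)\ge q$. Among the sets $I$ with $J\subseteq I\subseteq J\cup N$ and $|I|\le m$, choose one that maximizes $q^{-|I|}\omega(I)$. Then

$$
\omega(I)\ge q^{|I|-|J|}\omega(J)\ge q^m=2^{-k/4}.
$$

If $|I|=m$, then $I$ is an edge disjoint from $P$, and $\omega(I)=a_I^2<2^{1-k}$. This is impossible since $k\ge4$. Hence $|I|\le m-1$.

Summing over the edges counted in $\omega(I)$, define

$$
Y:=\sum_ew_e\prod_{i\in e\setminus(I\cup P)}q^{-1}\mathbf 1_{\{i\in T\}}.
$$

Then $\mathbb EY=\omega(I)$. In $\mathbb EY^2$, group the pairs of edges $e,e'$ according to $D=(e\cap e')\setminus(I\cup P)$. The maximality of $I$ gives

$$
\mathbb EY^2\le\sum_ew_e\sum_{D\subseteq e\setminus(I\cup P)}q^{-|D|}\omega(I\cup D)\le2^m\omega(I)^2.
$$

By Lemma 2.1(c), we have $Y\ge\omega(I)/2$ with probability at least $2^{-m-2}$. On this event, since $v\ge1$ on $S$ and $I\cap P=\emptyset$,

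$$
\varphi_{P\cup T}(j)\ge b(I;v|_{P\cup T})\ge q^mY\ge\tfrac12q^{2m}=2^{-k/2-1}\ge2^{-(k-1)}.
$$

This proves (18).

Every $j\in X$ has $h_t(j)\ge k$. On the event in (18), it contributes at least $1/(k-1)-1/k\ge k^{-2}$ to the left side of (13). Taking expectations in (13) yields

$$
2^{-m-2}k^{-2}|X|\le kq|N|.
$$

Therefore the right side of (17) is at most $Ck^{9m}2^{-k/(4m)}|N_{t,k}|$. By (14) and (15),

$$
\sum_{e\text{ crossing}}a_e^2v_e^2\le CW\sum_{k>L}k^{9m}2^{-k/(4m)}\le C\,2^{-L/(5m)}W.
$$

This is (9).

*Step 4: the total length.* In view of (12), it remains to bound the second sum in the definition of $\ell$. Let $j\in V\setminus P_t$, and suppose that $\phi:=\varphi_{P_t}(j)>0$ is attained at a set $J\ni j$. Since $\phi\le b(J;v)$, regularity gives $v_i^2\ge\min\{1,\phi\}$ for every $i\in J$. Consequently,

$$
\sum_{e\supseteq J,\ e\setminus J\subseteq P_t}a_e^2v_e^2=v_J^2\,\phi\ge\min\{1,\phi\}^m.
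$$

Each edge in this sum contains $j$ and meets $P_t$. So it is either crossing or not contained in $S$, and it occurs for at most $m^2$ pairs $(t,j)$. By (5) and (9),

$$
\sum_t\sum_{j\notin P_t}\min\{1,\varphi_{P_t}(j)\}^m\le m^2\Big(\sum_{e\text{ crossing}}a_e^2v_e^2+\sum_{j\notin S}v_j^{2m}\Big)\le CW.
$$

Together with (12), this gives (10). □

We can now prove the signing theorem. It takes no extra work to let the signs approximate prescribed numbers $\theta_e$.

**Theorem 3.1** (Signing Theorem for Multilinear Forms) *Assume (3), and let $\theta\in[-1,1]^E$. There is $\varepsilon\in\{-1,1\}^E$ such that*

$$
\Big|\sum_{e\in E}(\varepsilon_e-\theta_e)a_ex_e\Big|\le C\|x\|_m^m\quad\text{for all }x\in\mathbb R^V.
$$

*Proof* We first choose signs that pass a family of tests attached to the proper clusters. We then show that these tests control every $x$.

*Step 1: choice of the signs.* List the vertices of an edge $e$ in increasing order as $i_1,\dots,i_m$. For sign vectors $\chi=(\chi^2,\dots,\chi^m)$ defined at these vertices, put

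$$
F_\chi(e):=1-\prod_{s=2}^m\chi^s_{i_1}\chi^s_{i_s}.
$$

A *test* of a proper cluster $\Gamma=(P,r,p,\beta)$ is a vector $z\in\mathbb R^E$ of the form

$$
z_e=\begin{cases}a_e\,p_e\,\xi_e\,F(e),&\text{if }e\subseteq P\text{ and }\min_{i\in e}p_i=1,\\0,&\text{otherwise}.\end{cases}
$$

Here $\xi\in\{-1,1\}^P$, and either $F\equiv1$ or $F=F_\chi$ with all $\chi^s\in\{-1,1\}^P$. The cluster has at most $2\cdot2^{m|P|}$ tests.

Let the $\varepsilon_e$ be independent signs with means $\theta_e$, and put $g_e=\varepsilon_e-\theta_e$. Let $B_\Gamma$ be the event that some test $z$ of $\Gamma$ violates

$$
|\langle g,z\rangle|\le2\sqrt{(m+1)\ell(\Gamma)}\,\|z\|_2. \tag{19}
$$

By Lemma 2.1(b) and $\ell(\Gamma)\ge2|P|$,

$$
\mathbb P(B_\Gamma)\le4\cdot2^{m|P|}\exp\big(-(2m+2)\ell(\Gamma)\big)\le\exp\big(-(m+2)\ell(\Gamma)\big).
$$

Put $y_\Gamma=\exp(-(m+1)\ell(\Gamma))\le1/2$. The event $B_\Gamma$ depends only on the signs of the edges inside $P$. So $\Gamma'\sim\Gamma$ implies that the two supports intersect, and (8) gives

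$$
\prod_{\Gamma'\sim\Gamma}(1-y_{\Gamma'})\ge\exp(-2|P|)\ge\exp(-\ell(\Gamma)).
$$

By Lemma 2.2, any finite family of these events can be avoided. There are only finitely many sign vectors, so one of them avoids all the events. Fix this $\varepsilon$. Then (19) holds for every test of every proper cluster.

*Step 2: one dyadic level.* For a regular $v$ and $\xi\in\{-1,1\}^V$, put

$$
G(v,\xi):=\sum_{e:\ \min_{i\in e}v_i=1}g_ea_ev_e\xi_e.
$$

We claim that

$$
|G(v,\xi)|\le C\,W(v). \tag{20}
$$

For each $L\ge3$, take a partition from Proposition 3.1. For an edge $e\subseteq S(v)$, let $\delta_L(e)$ be $1$ if $e$ is crossing for that partition and $0$ otherwise, and let $\iota_L=1-\delta_L$. By (9), $\delta_L\equiv0$ for all large $L$. Since $\iota_{L+1}-\iota_L=\iota_{L+1}\delta_L-\iota_L\delta_{L+1}$, we have the finite expansion

$$
1=\iota_3+\sum_{L\ge3}\big(\iota_{L+1}\delta_L-\iota_L\delta_{L+1}\big). \tag{21}
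$$

Insert (21) into the sum that defines $G(v,\xi)$.

The term $\iota_3$ contributes $\sum_t\langle g,z^t\rangle$, where $z^t$ is a test with $F\equiv1$ of the $t$th cluster of partition $3$. By (5), $\sum_t\|z^t\|_2^2\le|\{j:v_j=1\}|\le W(v)$. Hence (19), (10) and the Cauchy–Schwarz inequality bound this contribution by $CW(v)$.

Now consider a term $\iota_L\delta_{L'}$ with $|L-L'|=1$. For each $s=2,\dots,m$, let $\chi^s$ be constant on every part of partition $L'$, with all these values chosen as independent uniform signs. Then

$$
\mathbb EF_\chi(e)=\delta_{L'}(e)\quad\text{and}\quad0\le F_\chi(e)\le2\delta_{L'}(e).
$$

So the term contributes $\mathbb E\sum_t\langle g,z^{t,\chi}\rangle$, where $z^{t,\chi}$ is a test with $F=F_\chi$ of the $t$th cluster of partition $L$. For every $\chi$, inequality (9) for partition $L'$ gives

$$
\sum_t\|z^{t,\chi}\|_2^2\le C\,2^{-L'/(5m)}W(v).
$$

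By (19), (10) and the Cauchy–Schwarz inequality, the contribution is at most $C\sqrt L\,2^{-L/(10m)}W(v)$ in absolute value. These bounds are summable in $L$, which proves (20).

*Step 3: summation over the levels.* Let $f(x)=\sum_eg_ea_ex_e$. By continuity, we may assume that $x$ has no zero coordinate. Take $u$ from Lemma 3.1. Since $f$ is affine in each variable and $|x|\le u$, we have $|f(x)|\le|f(u\circ\xi)|$ for some sign vector $\xi$. Grouping the edges according to $\min_{i\in e}u_i$ gives

$$
f(u\circ\xi)=\sum_{l\in\mathbb Z}2^{lm}\,G(2^{-l}u,\xi).
$$

Each vector $2^{-l}u$ is regular, and

$$
\sum_{l\in\mathbb Z}2^{lm}W(2^{-l}u)=\sum_{j\in V}\Big(\sum_{2^l\le u_j}u_j2^{l(m-1)}+\sum_{2^l>u_j}u_j^{2m}2^{-lm}\Big)\le3\|u\|_m^m.
$$

The theorem follows from (20) and Lemma 3.1. □

## 4 Estimates for the Spectral Radius of General Tensors

In this section, we return to symmetric tensors, whose entries may have repeated indices. The quantity $\Lambda(\mathcal A)$ in (1) depends only on $|\mathcal A|$ and is nondecreasing in it. We begin with the lower estimate, whose proof is the classical argument of [4, 5].

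**Proposition 4.1** (Lower Estimate) *Every real symmetric tensor $\mathcal A$ of order $m\ge2$ satisfies*

$$
\rho(\mathcal A)\ge c_m\Lambda(\mathcal A),\qquad c_m:=2^{-(m-1)/2}\,\frac{m!}{m^m}.
$$

*Proof* Fix $x$ with $\|x\|_m=1$. Let $\xi^2,\dots,\xi^m$ be independent uniform sign vectors, put $y^k=x\circ\xi^k$, and let

$$
H_i=\sum_{i_2,\dots,i_m}\mathcal A_{ii_2\cdots i_m}y^2_{i_2}\cdots y^m_{i_m}.
$$

Taking $y^1_i=|x_i|\operatorname{sign}H_i$ in (2) gives $\sum_i|x_i||H_i|\le(m^m/m!)\rho(\mathcal A)$.

Apply Lemma 2.1(a) to $\xi^2,\dots,\xi^m$ in turn. Between applications, use the inequality $\mathbb E(\sum_jZ_j^2)^{1/2}\ge(\sum_j(\mathbb E|Z_j|)^2)^{1/2}$. This yields

$$
\mathbb E|H_i|\ge2^{-(m-1)/2}\Big(\sum_{i_2,\dots,i_m}\mathcal A^2_{ii_2\cdots i_m}x_{i_2}^2\cdots x_{i_m}^2\Big)^{1/2}.
$$

Combining the two bounds and maximizing over $x$ gives the result. □

The next theorem is the main result of the paper.

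**Theorem 4.1** (Extreme Spectral Radii over All Signings) *For every $m\ge2$, there is a constant $C_m$ such that every real symmetric tensor $\mathcal A$ of order $m$, in any dimension, satisfies*

$$
c_m\Lambda(\mathcal A)\le\min_{\mathcal B}\rho(\mathcal B)\le C_m\Lambda(\mathcal A),\qquad\max_{\mathcal B}\rho(\mathcal B)=\rho(|\mathcal A|),
$$

*where $\mathcal B$ ranges over the signings of $\mathcal A$. More generally, for every real symmetric $\mathcal D$ with $|\mathcal D|\le|\mathcal A|$, there is a signing $\mathcal B$ of $\mathcal A$ with*

$$
\rho(\mathcal B-\mathcal D)\le C_m\Lambda(\mathcal A). \tag{22}
$$

*Proof* The lower bound is Proposition 4.1 applied to $\mathcal B$. The formula for the maximum follows from $|\mathcal Bx^m|\le|\mathcal A||x|^m$. It remains to prove (22), since $\mathcal D=0$ then gives the upper bound for the minimum. We may assume that $\mathcal A\ne0$, so that $\Lambda(\mathcal A)>0$.

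Let $V=\{1,\dots,m\}\times\{1,\dots,n\}$. For each tuple $i_1\le\dots\le i_m$ with $\mathcal A_{i_1\cdots i_m}\ne0$, form the edge $e=\{(1,i_1),\dots,(m,i_m)\}$. Let $\nu_e\le m!$ be the number of distinct permutations of the tuple, and put

$$
a_e=\nu_e|\mathcal A_{i_1\cdots i_m}|,\qquad\theta_e=\mathcal D_{i_1\cdots i_m}/|\mathcal A_{i_1\cdots i_m}|.
$$

Given $u\in\mathbb R^V_+$, let $y_i=\max_ku_{(k,i)}$, so that $\|y\|_m\le\|u\|_m$. By the symmetry of $\mathcal A$,

$$
\sum_{e\ni(k,i)}a_e^2u_e^2\le(m!)^2\,y_i^2\sum_{i_2,\dots,i_m}\mathcal A^2_{ii_2\cdots i_m}y_{i_2}^2\cdots y_{i_m}^2.
$$

Hence $R(u)\le m\cdot m!\,\Lambda(\mathcal A)\|u\|_m^m$. After division by $2^{m+1}m\cdot m!\,\Lambda(\mathcal A)$, the weights satisfy (3).

Take the signs $\varepsilon_e$ from Theorem 3.1, and let $\mathcal B$ be the symmetric tensor with $\mathcal B_{i_1\cdots i_m}=\varepsilon_e|\mathcal A_{i_1\cdots i_m}|$ on these tuples and with the same zero entries as $\mathcal A$. For $x\in\mathbb R^n$, put $\tilde x_{(k,i)}=x_i$. Then $\|\tilde x\|_m^m=m\|x\|_m^m$, and

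$$
|(\mathcal B-\mathcal D)x^m|=\Big|\sum_e(\varepsilon_e-\theta_e)a_e\tilde x_e\Big|\le C\,\Lambda(\mathcal A)\|x\|_m^m.
$$

This proves (22). □

**Remark 4.1** (Optimality among entrywise estimates) Suppose that a function $\Xi$ satisfies $\Xi(|\mathcal A|)\le\rho(\mathcal A)$ for all symmetric tensors of order $m$. Applying this to a minimizing signing gives $\Xi(|\mathcal A|)\le C_m\Lambda(\mathcal A)$. Thus Proposition 4.1 is optimal up to the factor $C_m/c_m$ for every individual choice of absolute values.

For even $m$, the optimal upper estimate is $\rho(|\mathcal A|)=\lambda_1(|\mathcal A|)$. By [3, Theorem 3.1], this is the least $\mu$ for which $\mu\|x\|_m^m-|\mathcal A|x^m$ is a sum of squares.

**Remark 4.2** (One end of the spectrum) Let $m$ be even. The lower bound does not hold for $\lambda_1$ alone. For $n\ge2$, the tensor with all entries equal to $-1$ has $\lambda_1=0$, although its $\Lambda$ is positive.

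Suppose, however, that some set of indices occurs an odd number of times in every nonzero entry, as it does for odd-bipartite hypergraphs. Changing the signs of these variables shows that $\lambda_1(\mathcal B)=\rho(\mathcal B)$ for every signing. In that case, Theorem 4.1 also determines $\min_{\mathcal B}\lambda_1(\mathcal B)$ up to a factor depending only on $m$.

Any unit vector in (1) gives a lower bound for $\Lambda$. The next proposition gives bounds that require no such choice.

**Proposition 4.2** (Explicit Bounds for $\Lambda$) *Let $\mathcal A$ be a real symmetric tensor of order $m\ge2$, and put $s=m/(m-1)$. Then*

$$
\rho(\mathcal A\circ\mathcal A)^{1/2}\le\Lambda(\mathcal A)\le\max_{1\le i\le n}\Big(\sum_{i_2,\dots,i_m}|\mathcal A_{ii_2\cdots i_m}|^s\Big)^{1/s}.
$$

*Proof* Write $\sigma_i(x)$ for the square root in (1). The form of the nonnegative tensor $\mathcal A\circ\mathcal A$ attains its maximum $\mu=\rho(\mathcal A\circ\mathcal A)$ over the unit sphere at some $y\ge0$. The Lagrange condition reads $((\mathcal A\circ\mathcal A)y^{m-1})_i=\mu y_i^{m-1}$. For $x_i=\sqrt{y_i}$, we get $\sum_ix_i\sigma_i(x)=\sqrt\mu\,\|x\|_m^m$. By homogeneity, this proves the first inequality.

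Now let $\|x\|_m=1$. Hölder's inequality gives $\sum_i|x_i|\sigma_i(x)\le(\sum_i\sigma_i(x)^s)^{1/s}$. Using $s\le2$ and then the arithmetic–geometric mean inequality, we obtain

$$
\sum_i\sigma_i(x)^s\le\sum_{i,i_2,\dots,i_m}|\mathcal A_{ii_2\cdots i_m}|^s\,\frac{|x_{i_2}|^m+\dots+|x_{i_m}|^m}{m-1}.
$$

By symmetry, the right side is at most $\max_i\sum_{i_2,\dots,i_m}|\mathcal A_{ii_2\cdots i_m}|^s$. □

In particular, for even $m$,

$$
c_m\,\lambda_1(\mathcal A\circ\mathcal A)^{1/2}\le\rho(\mathcal A)\le\lambda_1(|\mathcal A|),
$$

and the program of [3] computes both of these eigenvalues.

We next apply the theorem to hypergraphs. The adjacency tensor $\mathcal A_H$ of an $m$-uniform hypergraph $H$ has the entry $1/(m-1)!$ at every ordering of every edge, and zero elsewhere.

**Corollary 4.1** (Signings of Hypergraphs) *Let $H$ be an $m$-uniform hypergraph of maximum degree $\Delta$. Then $\mathcal A_H$ has a signing $\mathcal B$ with*

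$$
\rho(\mathcal B)\le C_m\Delta^{1-1/m}.
$$

*Moreover, for every $\alpha\in[0,1]$, there is a subhypergraph $H'$ on the same vertex set with $\rho(\mathcal A_{H'}-\alpha\mathcal A_H)\le C_m\Delta^{1-1/m}$.*

*Proof* Proposition 4.2 gives $\Lambda(\mathcal A_H)\le\Delta^{1-1/m}$, so the first claim follows from Theorem 4.1. For the second, apply (22) with $\mathcal D=(2\alpha-1)\mathcal A_H$, and let $H'$ consist of the edges with positive sign. Then $\mathcal A_{H'}-\alpha\mathcal A_H=(\mathcal B-\mathcal D)/2$. □

We close this section with two examples. They show that, for $m\ge3$, neither bound in Proposition 4.2 can replace $\Lambda$ in Theorem 4.1.

**Example 4.1** Let $H$ consist of $\Delta$ edges that share the vertices $1,\dots,m-1$. A signing of $\mathcal A_H$ has the form

$$
\mathcal Bx^m=m\,x_1\cdots x_{m-1}\sum_{j=m}^{m+\Delta-1}\varepsilon_jx_j.
$$

Hölder's inequality and the arithmetic–geometric mean inequality, with their equality cases, give $\rho(\mathcal B)=\Delta^{1-1/m}$ for every choice of signs. So the order of the signing bound in Corollary 4.1 is best possible. Here $\Lambda(\mathcal A_H)$ has order $\Delta^{1-1/m}$, whereas $\rho(\mathcal A_H\circ\mathcal A_H)^{1/2}$ has order only $\Delta^{(m-1)/(2m)}$.

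**Example 4.2** Suppose that all entries of $\mathcal A$ have absolute value at most one. Let $N(i)$ be the set of indices that occur in some nonzero entry containing $i$, and suppose that $|N(i)|\le d$ for all $i$. Then $\sigma_i(x)\le(\sum_{j\in N(i)}x_j^2)^{(m-1)/2}$. Since $j\in N(i)$ if and only if $i\in N(j)$,

$$
\sum_i\sigma_i(x)^{m/(m-1)}\le d^{m/2-1}\sum_i\sum_{j\in N(i)}|x_j|^m\le d^{m/2}\|x\|_m^m.
$$

Hence $\Lambda(\mathcal A)\le d^{(m-1)/2}$, and some signing satisfies

$$
\rho(\mathcal B)\le C_m\,d^{(m-1)/2}.
$$

This is the Kahane–Salem–Zygmund bound with the dimension $n$ replaced by the local parameter $d$.

For the all-ones tensor, a constant vector in (1) shows that $\Lambda=n^{(m-1)/2}$. The upper bound in Proposition 4.2 equals $n^{(m-1)^2/m}$, which has larger order when $m\ge3$.

## 5 Conclusion and Remarks

We determined how small the spectral radius of a symmetric tensor can be when the absolute values of its entries are prescribed. Up to a factor depending only on the order, the answer is the mixed norm $\Lambda$. For even order, this complements the sum of squares program of [3], which gives the largest possible value exactly. An estimate for $\rho$ that improves on these bounds by more than such a factor must therefore use information about the signs.

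Several questions remain. Our constant $C_m$ is large, and we do not know its correct growth in $m$. The proof applies the local lemma to a very large family of tests, and it would be useful to find comparable signings in polynomial time. Finally, we do not know whether $\Lambda(\mathcal A)$ can be approximated in polynomial time within a factor depending only on $m$, for $m\ge3$.
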